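# Inward mappings without projections: the optimal rate of deterministic methods based on linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset, of diameter at most $D$, of an infinite-dimensional Hilbert space $H$, and let $T:C\to H$ be non-expansive and weakly inward. We consider deterministic methods that evaluate $T$ or test membership in $C$ at most $q$ times, and that maximize a linear functional over $C$ at most $n$ times. For $q,n\ge2$, we prove that the best worst-case value of $\|x-Tx\|$ is of exact order $D(1/q+\ln n/\sqrt n)$. The logarithm is necessary already for inward mappings on compact sets, however large $q$ is. If $T$ is only assumed to be non-expansive with a fixed point, the order is $Dn^{-1/4}$ for $q\ge n$.

## 1 Introduction

Let $C$ be a nonempty, bounded, closed and convex subset of a real Hilbert space $H$, with diameter at most $D$, and let $T:C\to H$ be non-expansive. We look for a point $x\in C$ with small *residual* $\|x-Tx\|$.

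When $T(C)\subset C$, the Krasnoselskii-Mann iteration converges weakly under the usual condition on its coefficients [2], and the best residual obtainable from $q$ evaluations of $T$ is of order $D/q$ [3, 4]. For a non-self mapping, the classical theory assumes an inward condition and either solves implicit equations [5] or retracts onto $C$ at every step [6].

Colao and Marino [1] observed that computing such a retraction may itself require an iterative procedure. They avoided it by choosing the Krasnoselskii-Mann coefficients through the function
$$h(x):=\inf\{\lambda\ge0:\lambda x+(1-\lambda)Tx\in C\},$$
and they proved convergence when

(C1) $T$ is inward, and

(C2) $C$ is strictly convex.

They asked about weakly inward mappings, general convex sets, wider classes of mappings and families of mappings; for the last question see [7]. Behind these questions lies a quantitative one: how much of the work of projecting can the inward condition save?

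A standard measure of this work is the number of linear functionals that must be maximized over $C$. With $n$ such optimizations, the Frank-Wolfe algorithm [8] computes *one* projection with error $O(D/\sqrt n)$. This order is optimal in high dimension, because a convex combination of few extreme points cannot do better [9, 10]. Linear optimization has also been used for monotone variational inequalities: see [11] for bounds on a gap function, [12] for convergence, and [13] for rates on polytopes with instance-dependent constants.

We will prove that, for weakly inward mappings on arbitrary bounded closed convex sets, the best residual of a deterministic method is of order
$$D\Big(\frac1q+\frac{\ln n}{\sqrt n}\Big).$$
In other words, a small residual $\varepsilon$ costs $\Theta(D/\varepsilon)$ evaluations and $\Theta\big((D/\varepsilon)^2\ln^2(D/\varepsilon)\big)$ linear optimizations, and one method attains both orders. The whole fixed point problem therefore costs more than a single projection, by exactly a squared logarithm. Without the inward condition, the number of linear optimizations becomes $\Theta((D/\varepsilon)^4)$.

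Our main contribution is the lower bound with its logarithm, which the counting of extreme points cannot detect. It comes from a mapping with logarithmically many time scales, coupled so that one linear optimization cannot serve all of them. The nearest result we know is a logarithmic lower bound in stochastic convex optimization [14]. That bound is caused by noisy answers, whereas here every answer is exact. We hide coordinates by the resisting oracle argument of Nemirovski and Yudin [15].

The matching algorithm is assembled from known ideas:

- the extragradient step [16] and Frank-Wolfe inner loops [17];
- recursive anchoring [18, 19], with weights counted backwards from the last step [20];
- a nonuniform accuracy schedule, as used for stochastic problems in [21, 22].

The exponent $4$ is the counterpart of the regret exponent $3/4$ of online Frank-Wolfe [23], recently shown to be optimal [24, 25]. The additional point in our setting is that the obstruction is realized by a single non-expansive mapping, which may be evaluated any number of times.

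## 2 Main result

Throughout, $H$ is infinite-dimensional. We begin with the notions that we need.

**Definition 1** For $x\in C$, put $I_C(x):=\{x+c(u-x):c\ge1,\ u\in C\}$. A mapping $T:C\to H$ is *inward* if $Tx\in I_C(x)$ for all $x\in C$, and *weakly inward* if $Tx\in\overline{I_C(x)}$ for all $x\in C$. It is a *pseudo-contraction* if $I-T$ is monotone.

**Definition 2** An *instance* is a triple $(C,T,x_0)$, with $C$ as above, $T:C\to H$ and $x_0\in C$. A *$(q,n)$-method* is a deterministic procedure that is given $D$ and $x_0$ and makes, adaptively and in any order,

- at most $q$ *evaluations*: it submits $x\in H$ and either learns that $x\notin C$ or receives $Tx$ and $h(x)$;
- at most $n$ *linear optimizations*: it submits $g\in H$ and receives some maximizer $\operatorname{lo}(g)$ of $\langle g,\cdot\rangle$ over $C$.

It then returns a point $x$. Its residual is $\|x-Tx\|$ if $x\in C$, and $+\infty$ otherwise.

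**Definition 3** We denote by $e(q,n)$ the infimum, over all $(q,n)$-methods, of the worst residual over all instances with $T$ non-expansive and weakly inward and over all correct answers.

The first lemma is the standard estimate for the Frank-Wolfe algorithm (cf. [9, 17]).

**Lemma 1** *Given $y\in H$ and an integer $m\ge1$, at most $4m$ linear optimizations produce a point $\Pi_my\in C$ such that*
$$\langle y-\Pi_my,\,v-\Pi_my\rangle\le D^2/m\qquad\forall v\in C. \tag{1}$$

*Proof* Start from $z_0=x_0$. Put $s_i=\operatorname{lo}(y-z_i)$ and $g_i=\langle y-z_i,s_i-z_i\rangle$. If $g_i\le D^2/m$, return $z_i$. Otherwise let $z_{i+1}=z_i+\min\{1,g_i/D^2\}(s_i-z_i)$.

The numbers $\delta_i=\frac12\|y-z_i\|^2-\frac12\operatorname{dist}(y,C)^2$ satisfy $0\le\delta_i\le g_i$ and
$$\delta_{i+1}\le\delta_i-\gamma g_i+\gamma^2D^2/2\qquad\forall\gamma\in[0,1].$$
The choice $\gamma=2/(i+2)$ gives $\delta_i\le2D^2/(i+2)$ for $i\ge1$, so $\delta_{2m}<D^2/m$. The choice $\gamma=1/m$ shows that each step lowers $\delta_i$ by at least $D^2/(2m^2)$. Hence the procedure stops at some $i<4m$. □

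Suppose that $I-T$ is $\lambda$-Lipschitz and fix $N\ge1$. Put
$$A:=\frac{I-T}{2\lambda},\qquad \alpha_k:=\frac1{N+11-k},\qquad m_k:=\big\lceil4N^2\alpha_{k+1}\ln(N+1)\big\rceil .$$
Starting from $u_0=x_0$, and writing $B_kx:=Ax+2\alpha_k(x-u_k)$, we define for $0\le k<N$
$$\begin{cases}y_k=\Pi_{m_k}(x_k-B_kx_k),\\ x_{k+1}=\Pi_{m_k}(x_k-B_ky_k),\\ u_{k+1}=(1-\alpha_k)u_k+\alpha_ky_k.\end{cases}\tag{2}$$

**Lemma 2** *Algorithm (2) uses $2N$ evaluations, all at points of $C$, and at most $8N+32N^2\ln^2(N+1)$ linear optimizations. If $T$ is a weakly inward pseudo-contraction and $I-T$ is $\lambda$-Lipschitz, then*
$$\|x_N-Tx_N\|\le23\lambda D/N .$$

*Proof* The count follows from Lemma 1 and from $\sum_{k<N}\alpha_k\le\sum_{k<N}\alpha_{k+1}\le\ln(N+1)$.

The operator $B_N$ is strongly monotone and Lipschitz, so there is $z\in C$ with
$$\langle B_Nz,v-z\rangle\ge0\qquad\forall v\in C. \tag{3}$$
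Put $r_k=2\alpha_k(u_k-z)$ and $\beta_k=2\alpha_k\alpha_{k+1}$. Then $B_Nz=Az-r_N$. Since $\alpha_{k+1}(1-\alpha_k)=\alpha_k$, we also have $r_{k+1}-r_k=\beta_k(y_k-z)$.

Fix $k<N$. Apply (1) to $y_k$ with $v=x_{k+1}$, and to $x_{k+1}$ with $v=z$. Adding the two inequalities gives
$$\begin{aligned}2\langle B_ky_k,y_k-z\rangle\le{}&\|x_k-z\|^2-\|x_{k+1}-z\|^2-\|x_k-y_k\|^2-\|y_k-x_{k+1}\|^2\\&+2\langle B_ky_k-B_kx_k,\,y_k-x_{k+1}\rangle+4D^2/m_k.\end{aligned}$$
As $B_k$ is $\frac23$-Lipschitz, the term with the inner product on the right is at most $\|x_k-y_k\|^2+\frac12\|y_k-x_{k+1}\|^2$. On the other hand, (3) and the monotonicity of $A$ give
$$\langle B_ky_k,y_k-z\rangle\ge2\alpha_k\|y_k-z\|^2+\langle r_N-r_k,y_k-z\rangle.$$
Let $j=1/\alpha_k\ge12$. By the Cauchy-Schwarz inequality,
$$4\alpha_k\|y_k-z\|^2+\tfrac12\|y_k-x_{k+1}\|^2\ge\frac4{j+8}\|x_{k+1}-z\|^2,$$
and $1+\frac4{j+8}\ge\frac j{j-2}=\beta_{k+1}/\beta_k$. Combining these facts and multiplying by $\beta_k$, we obtain
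$$\beta_{k+1}\|x_{k+1}-z\|^2+2\langle r_N-r_k,r_{k+1}-r_k\rangle\le\beta_k\|x_k-z\|^2+4\beta_kD^2/m_k.$$
The second term on the left is at least $\|r_N-r_k\|^2-\|r_N-r_{k+1}\|^2$. Summation yields
$$\tfrac1{55}\|x_N-z\|^2+\|r_N-r_0\|^2\le\frac{2D^2}{N^2}+\frac{2D^2}{N^2\ln(N+1)}\sum_{k<N}\alpha_k\le\frac{4D^2}{N^2}.$$
Since $\|r_0\|\le2D/N$, it follows that
$$\|x_N-z\|\le15D/N,\qquad\|r_N\|\le4D/N. \tag{4}$$

Inequality (3) extends to all $v\in\overline{I_C(z)}$, in particular to $v=Tz$. Thus $\langle Az-r_N,Az\rangle\le0$, and $\|z-Tz\|\le2\lambda\|r_N\|\le8\lambda D/N$. The first estimate in (4) completes the proof. □

We turn to the tools for the lower bound. Let $Y$ be a Euclidean space with a fixed system of orthogonal axes. A *resisting strategy* in $Y$ maintains a growing set of *visible* axes; a vector is visible if it lies in their span. The strategy announces a visible starting point. It then answers any sequence of at most $q$ evaluations and $n$ linear optimizations made at visible vectors. Before each answer it may make further axes visible, and the vectors it returns are visible. At the end, it exhibits an instance in $Y$ for which all its answers were correct.

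**Lemma 3** *Suppose that a resisting strategy always ends with an instance in which $\|x-Tx\|\ge\varepsilon$ for all visible $x\in C$. Then every $(q,n)$-method has residual at least $\varepsilon$ on an isometric copy in $H$ of one of these instances.*

*Proof* We build a linear isometry $U:Y\to H$ while the method runs. When an axis becomes visible, we send it to a line orthogonal to the lines already chosen and to all vectors submitted so far. Let $H'$ be the span of the lines chosen at a given moment.

A direction is projected on $H'$ and passed to the strategy through $U^{-1}$. A point of $H'$ is passed in the same way, while a point outside $H'$ is declared not to belong to the set. Answers are returned through $U$. At the end, the remaining lines are chosen in the same manner, and also orthogonal to the output.

Each submitted vector is orthogonal to all lines chosen later. Hence all answers are correct for $(UC,UTU^{-1},Ux_0)$, and an output lying in $UC$ is the image of a visible point. □

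We now construct the main ingredient of the hard instance. It consists of $S\approx\ln n$ levels. Each level contributes about $S/n$ to the squared residual until about $n/S$ linear optimizations have been spent on it. The direction in which a level is driven depends on how far the earlier levels have advanced, and this prevents a method from working on all levels at once.

Given $n\ge1$, let $L$ be the power of two with $32n\le L<64n$, and let $S:=\lfloor(\log_2L)/70\rfloor$. Assume for now that $S\ge1$. For $1\le s,t\le S$, set
$$W:=SL,\qquad\sigma_s:=2^{-32(S+1-s)},\qquad\ell_t:=2^{-16t}L,\qquad\eta_t:=2^{-4t}.$$
The set of *labels* of level $s$ is
$$J_s:=\prod_{r<s}\{0,1,\dots,W/\ell_{s-r}-1\},$$
so that $J_1$ has one element. Let $X$ be the space of arrays $x=(x^1,\dots,x^S)$, where $x^s=(x^s_0,\dots,x^s_W)$ and $x^s_k\in\mathbb R^{J_s}$. Using the Euclidean norm on $\mathbb R^{J_s}$, we put
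$$|x^s|^2:=4\|x_0^s\|^2+\frac1L\sum_{k=1}^W\|x_k^s\|^2,\qquad\|x\|^2:=\frac SL\sum_{s=1}^S\sigma_s^{-2}|x^s|^2.$$
Inequalities between vectors are meant entrywise. We call $x$ *decreasing* if $x_0^s\ge x_1^s\ge\dots\ge x^s_W\ge0$ for every $s$.

A linear bijection $R:X\to X$ is defined by letting $\xi=Rx$ solve
$$\xi^s_0=x^s_0,\qquad\xi^s_k+\sigma_sL(\xi^s_k-\xi^s_{k-1})=x^s_k\quad(1\le k\le W). \tag{5}$$

Next we record where a level becomes small. Given $\xi^r$ and $t$, put $a_k=\|\xi^r_k\|$, with $a_k=0$ for $k>W$. Let $\tau_0=a_0$, and for $j\ge1$ let $\tau_j$ be the mean of $a_k$ over $(j-1)\ell_t<k\le j\ell_t$. Define
$$\psi_0=(\eta_t-\tau_0)_+,\qquad\psi_j=\min\{(\eta_t-\tau_j)_+,\ \tau_{j+2}\}\quad(1\le j<W/\ell_t). \tag{6}$$
Let $\varphi_t(\xi^r)$ be the point of the Euclidean unit ball nearest to $4\psi/\eta_t$. We set
$$w_s(\xi):=\frac14\bigotimes_{r<s}\varphi_{s-r}(\xi^r)\in\mathbb R^{J_s},\qquad(G\xi)^s:=(1-\sigma_s)\xi^s+\sigma_s\big(w_s(\xi),0,\dots,0\big),$$
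where $w_1=\frac14$, and we put $T_0:=GR$.

A *frontier* is an integer vector $b\in[\ell_1,W]^S$. A label $j\in J_s$ is *open* for $b$ if
$$(j_r+1)\ell_{s-r}\le b_r\qquad\forall r<s.$$
Let $P^b_s$ be the coordinate projection on the open labels. Let $X_b$ be the subspace of arrays whose entries at level $s$ vanish unless $k\le b_s$ and the label is open. For a given $b$, define
$$\Gamma_0(x^r):=x^r_0,\qquad\Gamma_t(x^r):=\eta_tx^r_0+\frac1{2\ell_t}\sum_{b_r-\ell_t<k\le b_r}x^r_k\quad(t\ge1),$$
$$M^b_s(x):=\|P^b_sx^s_0\|,\qquad V^b_s(x):=\sum_{r<s}\|P^b_r\Gamma_{s-r}(x^r)\|.$$
Finally, with the conditions imposed for all levels $s$ and all frontiers $b$, let
$$K:=\{y\text{ decreasing}:\ M^b_s(y)+V^b_s(y)\le1\},$$
$$K^+:=\{\xi\text{ decreasing}:\ M^b_s(\xi)\le1,\ \ (1-\sigma_s/4)M^b_s(\xi)+V^b_s(\xi)\le1\}.$$

Both sets are closed and convex and contain $0$. Together with a point, each contains all decreasing points below it. Every label is open for $b=(W,\dots,W)$, so $\|\xi^s_0\|\le1$ on both sets. In particular,
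$$\|y\|^2\le2S(S+4)2^{64S}/L\le1\qquad\forall y\in K.$$
We say that $x$ is *$b$-admissible* if $Rx\in K^+\cap X_b$. The $b$-admissible points form a convex set, which grows with $b$. The next lemma collects the properties of this construction.

**Lemma 4** *The following hold.*

(P1) *$T_0$ is non-expansive on $X$.*

(P2) *$R(K)\subset K^+$ and $G(K^+)\sub K$.*

(P3) *If $x$ is $b$-admissible, then $T_0x\in X_b$.*

(P4) *Let $y\in K$ and let $b$ be a frontier with $\max_sb_s\le W/2$. There are a frontier $b'\ge b$ with $\sum_s(b_s'-b_s)\le4S$ and a $b'$-admissible $v\in X_{b'}$ such that $\|v\|\le3$ and $v-y\perp X_b$.*

(P5) *If $x$ is $b$-admissible and $\sum_s(b_s-\ell_1)\le4Sn$, then $\|x-T_0x\|^2\ge S^2/(130L)$.*

*Proof* To prove (P1), note that (5) implies
$$\|x^s_k\|^2\ge\|\xi^s_k\|^2+\sigma_sL\big(\|\xi^s_k\|^2-\|\xi^s_{k-1}\|^2\big).$$
Summing over $k$ gives $|\xi^s|^2\le(1+\sigma_s/4)|x^s|^2$.

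Write $\Delta$ for the difference between the values of a quantity at two points. We have $\sum_j|\Delta\tau_j|^2\le(L/\ell_t)|\Delta\xi^r|^2$ and $\|\Delta\psi\|^2\le2\sum_j|\Delta\tau_j|^2$. Therefore
$$\|\Delta\varphi_t(\xi^r)\|^2\le32\cdot2^{24t}|\Delta\xi^r|^2\le2^{30t}|\Delta\xi^r|^2.$$
The factors of $w_s$ have norm at most one, so
$$4\|\Delta w_s\|^2\le\frac14\Big(\sum_{t<s}\|\Delta\varphi_t(\xi^{s-t})\|\Big)^2\le\frac14\sum_{t<s}2^{31t}|\Delta\xi^{s-t}|^2.$$
By convexity, $|\Delta(G\xi)^s|^2\le(1-\sigma_s)|\Delta\xi^s|^2+4\sigma_s\|\Delta w_s\|^2$. Using $\sigma_{r+t}=2^{32t}\sigma_r$, we conclude that
$$\sum_s\sigma_s^{-2}|\Delta(G\xi)^s|^2\le\sum_s\sigma_s^{-2}\big(1-\tfrac34\sigma_s\big)|\Delta\xi^s|^2\le\sum_s\sigma_s^{-2}|\Delta x^s|^2.$$

For (P2), fix $s$ and $b$, and omit $b$ from the notation. Every decreasing $y$ satisfies
$$\Gamma_{t-1}(y^r)-\Gamma_t(y^r)\ge\eta_ty^r_0\qquad(t\ge1). \tag{7}$$
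Let $y\in K$ and $\xi=Ry$. Induction in (5) gives $y^r_k\le\xi^r_k\le\xi^r_{k-1}$, so $\xi$ is decreasing. Summing (5) over a window of length $\ell_t$, with $t=s-r\ge1$, we find
$$\Gamma_t(\xi^r)\le\Gamma_t(y^r)+\frac{\sigma_rL}{2\ell_t}y^r_0\le\Big(1-\frac{\sigma_s}4\Big)\Gamma_t(y^r)+\frac{\sigma_s}4\Gamma_{t-1}(y^r).$$
Here we used (7) and $\sigma_rL/(2\ell_t)\le\sigma_s\eta_t/4$. For $s\ge2$, it follows that
$$V_s(\xi)\le\Big(1-\frac{\sigma_s}4\Big)V_s(y)+\frac{\sigma_s}4\big(M_{s-1}(y)+V_{s-1}(y)\big)\le\Big(1-\frac{\sigma_s}4\Big)V_s(y)+\frac{\sigma_s}4.$$
Since $M_s(\xi)=M_s(y)$ and $V_1=0$, this proves $\xi\in K^+$.

Now let $\xi\in K^+$ be arbitrary. We claim that, for every level $p$,
$$P_pw_p(\xi)\ne0\quad\Longrightarrow\quad V_p(\xi)\le\tfrac14. \tag{8}$$
Indeed, take an open label $j$ at which $w_p(\xi)$ is positive. Let $r<p$ and $t=p-r$. By (6), $\tau_{j_r}<\eta_t$. Hence $\|\xi^r_k\|<\eta_t$ for all $k\ge j_r\ell_t$, and in particular for $k>b_r-\ell_t$. Thus $\|\Gamma_t(\xi^r)\|\le\frac32\eta_t$, and summing over $t$ proves (8).

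The point $G\xi$ is decreasing. If $P_rw_r(\xi)=0$ for all $r\le s$, then
$$M_s(G\xi)+V_s(G\xi)\le(1-\sigma_s)M_s(\xi)+V_s(\xi)\le1.$$
Otherwise, let $p\le s$ be the largest level with $P_pw_p(\xi)\neq0$. Put $\gamma_r=\|P_r\Gamma_{s-r}(\xi^r)\|$ for $r<s$, and $\gamma_s=(1-\sigma_s/4)M_s(\xi)$. Then $\sum_{r\le s}\gamma_r\le1$, while $\sum_{r<p}\gamma_r\le\frac14$ by (7) and (8). Also, $(1-\sigma_s)M_s(\xi)\le(1-\frac34\sigma_s)\gamma_s$. Since $\|w_r\|\le\frac14$, we obtain
$$M_s(G\xi)+V_s(G\xi)\le\sum_{r<p}\gamma_r+\big(1-\tfrac34\sigma_p\big)\sum_{r=p}^s\gamma_r+\frac14\sum_{r\le p}\sigma_r\le1-\frac9{16}\sigma_p+\frac12\sigma_p\le1.$$
Hence $G\xi\in K$.

For (P3), let $\xi\in K^+\cap X_b$. If the $j$th entry of $\varphi_t(\xi^r)$ is positive, then $j=0$ or $\tau_{j+2}>0$. In either case $(j+1)\ell_t\le b_r$. So $w_s(\xi)$ is supported on open labels, and $G\xi\in X_b$.

For (P4), put $\xi=Ry\in K^+$ and $f_s=\|P^b_s\xi^s_{b_s}\|$. Since $\xi$ is decreasing,
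$$\sum_sf_s\le2V^b_S(\xi)+M^b_S(\xi)\le3. \tag{9}$$
Let $d_s=\lfloor Sf_s\rfloor+1$ and $b_s'=b_s+d_s$, so that $\sum_sd_s\le4S$. Let $\chi^s_k$ equal $1$ for $k\le b_s$, equal $0$ for $k\ge b'_s$, and be affine in between. The array $\zeta^s_k=\chi^s_kP^b_s\xi^s_k$ is decreasing and lies below $\xi$, so $\zeta\in K^+\cap X_{b'}$.

Put $v=R^{-1}\zeta$. By (5), $v^s_0=P^b_sy^s_0$ and
$$v^s_k=\chi^s_kP^b_sy^s_k-\sigma_sL(\chi^s_{k-1}-\chi^s_k)P^b_s\xi^s_{k-1}\qquad(k\ge1).$$
Thus $v\in X_{b'}$ and $v-y\perp X_b$. The array formed by $v_0^s$ and the first terms has norm at most $\|y\|\le1$. The array formed by the second terms has squared norm at most $\sum_sSf_s^2/d_s\le\sum_sf_s\le3$. Hence $\|v\|\le3$.

It remains to prove (P5). Let $\xi=Rx$ and $\rho_s=|x^s-(T_0x)^s|/\sigma_s$, so that $\|x-T_0x\|^2=\frac SL\sum_s\rho_s^2$. By (5),
$$\rho_s^2=4\|w_s(\xi)-\xi^s_0\|^2+\frac1L\sum_{k=1}^W\|L(\xi^s_{k-1}-\xi^s_k)-\xi^s_k\|^2.$$
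Telescoping and the Cauchy-Schwarz inequality give
$$\|\xi^s_k-\xi^s_{k'}\|\le\sqrt{\frac{k'-k}L}\,\rho_s+\frac{k'-k}L\|\xi^s_0\|\qquad(k<k'). \tag{10}$$
Call level $s$ *regular* if $\rho_r\le s-r$ for all $r<s$. A given $r$ violates this condition for at most $\rho_r^2$ values of $s$. So at most $\sum_r\rho_r^2$ levels are not regular.

We claim that $\|w_s(\xi)\|=\frac14$ at a regular level. Fix $r<s$ and put $t=s-r$. By (10), over any window of length at most $4\ell_t$ the norm $\|\xi^r_k\|$ drops by at most
$$2t\,2^{-8t}+4\cdot2^{-16t}\le\eta_t/2.$$
Let $j$ be the first index with $\tau_j\le\frac34\eta_t$. It exists and satisfies $(j+2)\ell_t\le W$, because $\xi^r_k=0$ for $k>b_r$ and $b_r\le W/4$. If $j=0$, then $\psi_0\ge\eta_t/4$. If $j\ge1$, then $\tau_{j+2}\ge\tau_{j-1}-\eta_t/2\ge\eta_t/4$, and again $\psi_j\ge\eta_t/4$. Therefore $\|\varphi_t(\xi^r)\|=1$, which proves the claim.

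Since $4Sn\le SL/8$, at least $S/2$ levels have $b_s<L/2$. At such a level, (10) with $k=0$ and $k'=L/2$ gives $\|\xi^s_0\|\le\sqrt2\rho_s$. Consequently,
$$\|w_s(\xi)\|\le\|\xi^s_0\|+\rho_s/2\le2\rho_s.$$
Each of these levels is thus either not regular or satisfies $\rho_s\ge\frac18$. It follows that $S/2\le65\sum_s\rho_s^2$, as required. □

We can now state the main theorem.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that, for all $q,n\ge1$,*
$$c_1D\Big(\frac1q+\frac{\ln(n+1)}{\sqrt n}\Big)\le e(q,n)\le c_2D\Big(\frac1q+\frac{\ln(n+1)}{\sqrt n}\Big).$$
*The lower bound remains valid if the instances are restricted to inward non-expansive mappings on compact convex sets.*

*Proof* A non-expansive mapping is a pseudo-contraction, and we may take $\lambda=2$. For the upper bound, run (2) with the largest $N$ allowed by the two budgets. If there is no such $N\ge1$, return $x_0$; its residual is at most $2D$, because Lemma 2 shows that $\inf_C\|x-Tx\|=0$.

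By scaling, it suffices to prove each of the two lower bounds with sets whose diameter is at most an absolute constant. Give $\mathbb R^d$ the norm $\|z\|^2=\frac1d\sum_iz_i^2$, and consider the non-expansive shift
$$Zz:=(1,z_1,\dots,z_{d-1}),\qquad z\in[0,1]^d.$$

The term $1/q$ comes from the usual example (cf. [4]). Take $d=q+1$, $C=[0,1]^d$, $T=Z$ and $x_0=0$. Each evaluation makes the next axis visible. A linear optimization in the direction $g$ is answered by the indicator vector of $\{i:g_i>0\}$. Every visible point has $z_d=0$, so the entries of $Zz-z$ have mean $1/d$. Lemma 3 gives residual at least $1/(q+1)$.

For the second term we use Lemma 4. If $S=0$, we let $X=\{0\}$ and read the statements about $X$ trivially. Fix a small $\delta>0$. Let $T_\theta x$ be obtained from $T_0x$ by replacing each entry $a$ with $(a-\theta)_+$. By (P1) and (P2), $T_\theta$ is non-expansive and maps $R^{-1}(K^+)$ into $K$. Choose $\theta>0$ so small that $\|T_\theta x-T_0x\|\le\delta$ on $R^{-1}(K^+)$. Then choose $d>2q$ so large that $8q/d\le\delta$ and that all entries of every $x\in X$ with $\|x\|\le4q/d$ have modulus at most $\theta$.

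On $[0,1]^d$, consider the concave function
$$\kappa(z):=\frac1d\sum_{i=1}^d\min\{1,d^iz_i\}.$$
For every $z$ there is $t\in(0,1]$ such that
$$\kappa\big((1-t)z+tZz\big)\ge(1-t)\kappa(z)+t. \tag{11}$$
Indeed, if $\kappa(z)=1$ then $\kappa(Zz)=1$. Otherwise, let $k$ be the first index with $d^kz_k<1$. Then $d^k(Zz)_k\ge d$. For small $t$, the $k$th summand therefore becomes at least $1-t$ times its old value plus $td$. Every other summand keeps at least $1-t$ times its old value. This proves (11).

Let $Y=X\oplus\mathbb R^{n+1}\oplus\mathbb R^d$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Our strategy will produce points $v_0=0,v_1,\dots,v_n\in R^{-1}(K^+)$ of norm at most $3$. Its final instance is
$$C:=\Big\{\Big(\sum_{i=0}^nc_iv_i+c_*y,\ c,\ z\Big):\ y\in K,\ z\in[0,1]^d,\ c\ge0,\ \ 0\le c_*:=1-\sum_ic_i\le\kappa(z)\Big\},$$
$$T(x,c,z):=(T_\theta x,0,Zz),$$
with starting point $(0,e_0,0)$.

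The set $C$ is compact and convex, with diameter less than $7$, and $T$ is non-expansive. The first component $x$ of a point of $C$ lies in $R^{-1}(K^+)$, so $T_\theta x\in K$. Moving a fraction $t$ of the way from $(x,c,z)$ to its image therefore replaces $c$ by $(1-t)c$, replaces $c_*$ by $(1-t)c_*+t$, and replaces $y$ by another point of $K$. By (11), $T$ is inward.

Initially $b=(\ell_1,\dots,\ell_1)$. After $i$ linear optimizations and $k$ evaluations, the visible axes are those of $X_b$ for the current $b$, those of $e_0,\dots,e_i$, and the first $k$ axes of $\mathbb R^d$.

Consider the $i$th linear optimization, in a visible direction $(g,g',g'')$. Choose a maximizer $y_i$ of $\langle g,\cdot\rangle$ on $K$. Apply (P4) to obtain $v_i$, and replace $b$ by $b'$. This is possible because $\sum_s(b_s-\ell_1)\le4Sn\le W/8$ throughout. Let $\bar z$ be the indicator vector of the positive entries of $g''$, and return the best of the points
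$$(v_j,e_j,\bar z),\qquad0\le j\le i.$$

This answer is correct whatever happens later. Every point of $C$ is a convex combination of points $(v_j,e_j,z)$ and $(y,0,z)$, with $y\in K$ and $z\in[0,1]^d$. For $j\ge i$ we have $g'_j=0$, and (P4) gives $\langle g,v_j\rangle=\langle g,y_j\rangle$. Hence neither a point with $j>i$ nor a point $(y,0,z)$ is better than $(v_i,e_i,\bar z)$. If fewer than $n$ optimizations are requested, we complete the construction using the direction $0$.

Now consider an evaluation at a visible point $(x,c,z)$, made after $i$ linear optimizations. Since $c_j=0$ for $j>i$, membership in $C$ depends only on $v_0,\dots,v_i$. If the point belongs to $C$, then $c_*\le\kappa(z)\le q/d$. Therefore
$$\|x-x'\|\le4q/d\quad\text{for some }x'\in\operatorname{conv}\{v_0,\dots,v_i\}. \tag{12}$$
The point $x'$ is $b$-admissible, so $T_0x'\in X_b$ by (P3). By (P1) and the choice of $d$, all entries of $T_0x$ off the axes of $X_b$ are at most $\theta$. Thus $T_\theta x\in X_b$, and $T(x,c,z)$ is visible once the next axis of $\mathbb R^d$ has been added. The segment joining the point to its image is then visible too, so the value of $h$ is already determined.

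We have described a resisting strategy. At the end, let $(x,c,z)\in C$ be visible. If $\delta$ was chosen small enough, (12), (P1) and (P5) give
$$\|x-T_\theta x\|\ge\frac S{\sqrt{130L}}-2\delta\ge\frac S{12\sqrt L}\qquad(S\ge1).$$
Moreover, $\sum_ic_i\ge\frac12$, so $\|c\|\ge1/(2\sqrt{n+1})$ for every $S\geq 0$. The residual of the point is consequently at least
$$\frac{\max\{S,1\}}{96\sqrt n}\ge\frac{\log_2(32n)}{140\cdot96\,\sqrt n}.$$
Lemma 3 concludes the proof. □

The next result shows what the inward condition is worth.

**Theorem 2** *Consider the instances in which $T$ is non-expansive and has a fixed point in $C$. Every $(q,n)$-method has residual at least $\frac12D(n+1)^{-1/4}$ on one of them, with $C$ a simplex and $T$ affine. For $n\ge16$, some $(n,n)$-method has residual at most $5Dn^{-1/4}$ on all of them.*

*Proof* Put $N=n+2$ and $a=\sqrt{2/N}$. Take orthonormal vectors $e_0,\dots,e_N,f_1,\dots,f_N$. Let $C$ be the simplex with vertices
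$$v_i=f_i+a(e_1+\dots+e_{i-1})\quad(1\le i\le N),\qquad p=a(e_1+\dots+e_N).$$
Its diameter is at most $2$. Let $T$ be affine, with $Tp=p$ and $Tv_i=v_i-f_i+e_i+\sqrt a\,e_0$.

For real $c_i$, put $x=p+\sum_ic_i(v_i-p)$ and $s_k=c_1+\dots+c_k$. Then
$$\|Tx-p\|^2-\|x-p\|^2=\sum_k\big((c_k-as_k)^2-c_k^2-a^2s_k^2\big)+as_N^2=-a\sum_kc_k^2\le0.$$
Hence $T$ is non-expansive.

Start from $v_1$. After $k-1$ linear optimizations, let the visible axes be those of $e_0,\dots,e_k,f_1,\dots,f_k$; note that $k<N$. A visible direction has the same inner product with $v_{k+1},\dots,v_N$ and $p$, so it has a maximizer among $v_1,\dots,v_{k+1}$. A visible $x\in C$ is a convex combination of $v_1,\dots,v_k$. Thus $Tx$ is visible and $\langle Tx-x,e_0\rangle=\sqrt a\ge(n+1)^{-1/4}$. Lemma 3 and scaling give the lower bound.

For the upper bound we use a variant of online Frank-Wolfe [23]. Let $\tau=1/(2\sqrt n)\le\frac18$ and $y_0=x_0$, and iterate
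$$y_{k+1}=(1-\tau)y_k+\tau Tx_k,\qquad x_{k+1}=(1-2\tau)x_k+2\tau\operatorname{lo}(y_k-x_k).$$
Let $p$ be a fixed point. Put $u_k=y_k-x_k$, $r_k=Tx_k-y_k$ and $g_k=\max_{v\in C}\langle u_k,v-x_k\rangle$. Since
$$\|Tx_k-p\|^2\le\|x_k-p\|^2\le\|y_k-p\|^2+2g_k-\|u_k\|^2,$$
we have
$$\|y_{k+1}-p\|^2\le\|y_k-p\|^2+2\tau g_k-\tau\|u_k\|^2-\tau(1-\tau)\|r_k\|^2.$$
Expanding the square gives
$$\tfrac12\|u_{k+1}\|^2\le\tfrac12\|u_k\|^2-2\tau g_k+\tau\langle u_k,r_k\rangle+\tau^2\|r_k\|^2+4\tau^2D^2.$$
So $\Phi_k=\|y_k-p\|^2+\frac12\|u_k\|^2$ satisfies
$$\Phi_k-\Phi_{k+1}+4\tau^2D^2\ge\tau\big(\tfrac12\|u_k\|^2+\tfrac14\|r_k\|^2\big)\ge\tfrac\tau6\|Tx_k-x_k\|^2.$$
Summing over $k<n$ yields $\min_{k<n}\|Tx_k-x_k\|^2\le24D^2/\sqrt n$. □

**Remark 1** Algorithm (2) also yields strong convergence, without (C2) and with (C1) relaxed to weak inwardness. For non-expansive $T$, apply it to the weakly inward contraction $(1-t)T+tx_0$, where $0<t<1$. By [5], this contraction has a fixed point $z_t$, and for bounded $C$ the points $z_t$ converge strongly to a fixed point of $T$ as $t\to0$. By Lemma 2, the output lies within $46D/(Nt)$ of $z_t$. It suffices to choose $t=t_N$ with $t_N\to0$ and $Nt_N\to\infty$.

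**Remark 2** Theorem 1 carries over to variational inequalities. Let $A:C\to H$ be monotone and $\frac12$-Lipschitz, accessible only on $C$, and measure the error by $\|x-P_C(x-Ax)\|$. The proof of (4) did not use inwardness, and $z=P_C(z-Az+r_N)$. So the error at $x_N$ is at most $42D/N$.

Conversely, take $A=(I-T)/4$ with $T$ inward and non-expansive. Then $T'=I-A$ has the same two properties. For $z=P_CT'x$, inwardness gives $\langle T'x-z,T'z-z\rangle\le0$, whence $\|T'z-z\|\le\|x-z\|$ and $\|Ax\|\le3\|x-z\|$. The optimal deterministic error therefore has the same order as $e(q,n)$.

The simplest case of the construction shows that evaluations alone cannot give a rate.

**Example 1** In the proof of Theorem 1, take $X=\{0\}$, $n=0$ and $d>2q$. The instance becomes
$$C=\{(c,z)\in[0,1]\times[0,1]^d:c+\kappa(z)\ge1\},\qquad T(c,z)=(0,Zz).$$
This is an affine, inward and non-expansive mapping on a polytope of diameter at most $\sqrt2$. Starting from $(1,0)$, every visible point of $C$ has $c\ge\frac12$. Hence no deterministic method using only $T$, $h$ and membership tests has a rate of convergence that depends only on $D$ and is valid for all convex sets. This applies to the algorithm of [1].

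We end with two questions that our arguments leave open.

**Question 1** The set in the proof of Theorem 1 is built in response to a deterministic method. Does the logarithm remain necessary for randomized methods?

**Question 2** That set has large finite dimension, has empty interior in $H$, and is not strictly convex. What is the optimal order under (C1) and (C2), when no modulus of convexity and no interior ball are given?
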